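\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}

\title{Bidirectionally Self-Normalizing Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vanishing and exploding gradients were first identified in recurrent neural networks, where one weight matrix is applied over and over. The reuse of the matrix destroys the independence on which the theory of signal propagation rests. We prove that, at initialization, a nonlinear recurrent network of width $d$ preserves the norms of its forward and backward signals for $T=d/\mathrm{polylog}(d)$ time steps. The network has one random orthogonal or Gaussian weight matrix and a normalized odd activation function such as Tanh. Its inputs are Gaussian, or arbitrary sign vectors multiplied by a random positional code. The relative error is $\sqrt{T/d}$ up to logarithmic factors, and a central limit theorem shows that this order cannot be improved. For Gaussian weights, the horizon is far beyond the $\sqrt d$ steps at which linear recurrences break down. The main idea is to couple the network to a freshly restarted copy, which determines the mean growth of the gradient per step to within $\mathrm{polylog}(d)/d$.
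\end{abstract}

\section{Introduction}

A recurrent neural network can learn a dependence between distant time steps only if the error signal survives the passage from one to the other. Usually it does not: its norm changes by a factor at every step, so that it vanishes or explodes over a long sequence \citep{hochreiter,bengio,pascanu}. One would like to know when this provably does not happen, and how long a sequence a network of a given width can handle.

For feedforward networks, \citet{lu} proposed bidirectional self-normalization. They combine orthogonal weights with activation functions that satisfy $\E[\phi(z)^2]=\E[\phi'(z)^2]=1$ for $z\sim\mathcal N(0,1)$, and show that a layer preserves the norms of both signals as the width tends to infinity. Their argument draws a new matrix for each layer, holds the error vector fixed, and gives no relation between depth and width.

In a recurrent network, the hidden state and the error signal depend on the very matrix that is about to act on them. Mean-field calculations disregard this dependence \citep{molgedey,chen}, which is justified for a fixed number of steps \citep{moynot,yang}. For long sequences it can be a real error. Exact formulas for linear Gaussian recurrences depart from the infinite-width prediction after about $\sqrt d$ steps, and the nonlinear case was left open \citep{seleznova}. The difficulty is one of precision. To keep a product of $T$ factors near one, the mean of each factor must be known to within $o(1/T)$. Concentration of measure gives $d^{-1/2}$ at best, and so cannot get past $T=\sqrt d$.

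In this paper we reach a horizon that is almost linear in the width. We make three contributions. First, we prove that the hidden states of a nonlinear recurrent network remain nearly Gaussian and nearly orthogonal to each other for $d/\mathrm{polylog}(d)$ steps. Second, we prove that over the same horizon the true backpropagated signal has its mean-field norm up to a factor $1+o(1)$, in the ordered, critical and chaotic phases. At criticality the gradient therefore neither vanishes nor explodes. Third, we find the limiting distribution of the remaining error. To our knowledge, no earlier result gives this precision for a nonlinear recurrent network with a smooth activation function over any horizon that is a power of the width.

\section{Theory}

This section defines the networks and states the results. The proofs are in the Appendix. Throughout, $z\sim\mathcal N(0,1)$ and
\[
q=\E[\phi(z)^2],\qquad \chi=\E[\phi'(z)^2],\qquad \kappa=\E[z\phi(z)\phi'(z)].
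\]

\begin{definition}[\textbf{Recurrent Neural Network}]
Given inputs $\bu^{(1)},\dots,\bu^{(T)}\in\R^d$, the network computes
\begin{equation}
\bh^{(1)}=\bu^{(1)},\qquad \bx^{(t)}=\phi(\bh^{(t)}),\qquad \bh^{(t+1)}=\bW\bx^{(t)}+\sigma\bu^{(t+1)},
\end{equation}
where $\bW\in\R^{d\times d}$, $\sigma\ge0$, and $\phi$ acts on each coordinate.
\end{definition}

Let $E$ be an objective that depends on $\bx^{(T)}$, let $\be=\partial E/\partial\bx^{(T)}$, and let $\bD^{(t)}=\mathrm{diag}(\phi'(\bh^{(t)}))$. Backpropagation through time gives
\begin{equation}
\by^{(T)}=\bD^{(T)}\be,\qquad \by^{(t)}=\bD^{(t)}\bW^\top\by^{(t+1)},\qquad
\frac{\partial E}{\partial\bW}=\sum_{t=1}^{T-1}\by^{(t+1)}(\bx^{(t)})^\top .
\end{equation}
The terms of this sum could cancel or reinforce one another. We therefore ask more of the forward signal than \citet{lu} do.

\begin{definition}[\textbf{Bidirectional Self-Normalization}]
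Let $\mathbf X=(\bx^{(1)},\dots,\bx^{(T)})$. The network is bidirectionally self-normalizing with accuracy $\epsilon\le1$ if
\begin{equation}
\Big\|\frac{\mathbf X^\top\mathbf X}{qd}-\mathbf I_T\Big\|_{\mathrm{op}}\le\epsilon
\qquad\text{and}\qquad
\max_{t\le T}\Big|\frac{\|\by^{(t)}\|_2^2}{\|\be\|_2^2}-1\Big|\le\epsilon .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:grad}
In that case, for every nonempty $\mathcal T\subseteq\{1,\dots,T-1\}$,
\begin{equation}
(1-\epsilon)^2\le\frac{\big\|\sum_{t\in\mathcal T}\by^{(t+1)}(\bx^{(t)})^\top\big\|_F^2}{|\mathcal T|\,qd\,\|\be\|_2^2}\le(1+\epsilon)^2 .
\end{equation}
\end{proposition}

Thus every time step, however remote, has the same share in the gradient.

\subsection{Constraints on Weight Matrices}

We allow a uniformly distributed orthogonal matrix, as \citet{lu} do. We also allow independent $\mathcal N(0,1/d)$ entries. The two choices give the same horizon in our theorems and differ in the variance of the error. We write $\iota=1$ in the orthogonal case and $\iota=0$ in the Gaussian case.

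\subsection{Constraints on Activation Functions}

The Gaussian-Poincar\'e inequality says that $\mathrm{Var}[\phi(z)]\le\chi$, with equality only for affine $\phi$. A centered nonlinear function with $\chi=1$ therefore loses some forward variance. \citet{lu} make up the loss by adding a constant to $\phi$. In a recurrent network the input can make it up instead.

\begin{definition}[\textbf{Driven Gaussian-Poincar\'e Normalization}]
The pair $(\phi,\sigma)$ is normalized if $\E[\phi(z)]=0$ and $q+\sigma^2=\chi=1$.
\end{definition}

This is the critical point found by \citet{molgedey} with a mean-field calculation.

\begin{proposition}\label{prop:act}
Let $\phi$ be odd, bounded and nonconstant, with a bounded continuous derivative. Then $(a\phi,\sigma)$ is normalized for some $a,\sigma>0$. Moreover, if $\phi$ is nondecreasing and concave on $[0,\infty)$ and $q\le1$, then $0\le\kappa<\min(1,\sqrt\chi)$.
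\end{proposition}

For Tanh, $a\approx1.4674$ and $\sigma\approx0.3885$. These are the scale and the offset tabulated by \citet{lu}, with the offset now serving as the strength of the input.

\subsection{Norm-Preservation Theorems}

\paragraph{Assumptions.}
\begin{enumerate}\itemsep0pt
\item \emph{The inputs $\bu^{(t)}$ are independent standard Gaussian vectors.}
\item \emph{The matrix $\bW$ is uniform orthogonal or Gaussian, and independent of the inputs.}
\item \emph{The function $\phi$ is odd, bounded and nonconstant, with four bounded continuous derivatives.}
\item \emph{$q+\sigma^2=1$ and $|\kappa|<\min(1,\sqrt\chi)$.}
\item \emph{The vector $\be$ is a nonzero multiple of a standard Gaussian vector $\mathbf g$ that is independent of $\bW$ and the inputs. The multiplier may depend on everything.}
\end{enumerate}

Assumption 4 makes unit variance a stable fixed point for the preactivations. Its inequality holds for every rescaled Tanh by Proposition~\ref{prop:act}. Assumption 5 holds for any differentiable loss of a random linear readout $\mathbf g^\top\bx^{(T)}$, with any label, unless the gradient is zero.

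There is a constant $C$, depending only on $\phi$, for which the following results hold. Put
\begin{equation}
\epsilon=(\log d)^C\sqrt{T/d}
\end{equation}
and suppose that $\epsilon\le1$. The constant $D>0$ is arbitrary, and $d$ is larger than a threshold depending on $\phi$ and $D$.

\begin{theorem}[\textbf{Forward Norm-Preservation}]\label{thm:forward}
Fix a $1$-Lipschitz function $\psi$. With probability at least $1-d^{-D}$,
\begin{equation}
\Big\|\frac{\mathbf X^\top\mathbf X}{qd}-\mathbf I_T\Big\|_{\mathrm{op}}\le\epsilon
\qquad\text{and}\qquad
\max_{t\le T}\Big|\frac1d\sum_{a=1}^d\psi(h_a^{(t)})-\E[\psi(z)]\Big|\le\epsilon .
\end{equation}
\end{theorem}

The second bound shows that the preactivations stay spread over the nonlinear range of $\phi$. The first shows that the state does not settle at a fixed point. The network thus avoids the pseudo-linearity described by \citet{philipp}. Our main result is the following.

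\begin{theorem}[\textbf{Backward Norm-Preservation}]\label{thm:back}
There is a set $\mathcal W$ of matrices with $\Prob\{\bW\notin\mathcal W\}\le T/d$ such that
\begin{equation}
\Prob\Big\{\bW\in\mathcal W\ \text{ and }\ \max_{t\le T}\Big|\frac{\|\by^{(t)}\|_2^2}{\chi^{T-t+1}\|\be\|_2^2}-1\Big|>\epsilon\Big\}\le d^{-D}.
\end{equation}
\end{theorem}

The gradient vanishes if $\chi<1$, explodes if $\chi>1$, and is preserved if $\chi=1$. The theorem includes $\sigma=0$, where the dynamics are deterministic and $\chi>1$.

The Gaussian inputs of Assumption 1 can be produced from arbitrary discrete data. Represent tokens by vectors $\mathbf s^{(t)}\in\{-1,1\}^d$, draw independent standard Gaussian positional vectors $\mathbf p^{(t)}$ once, and use the coordinatewise products $\bu^{(t)}=\mathbf p^{(t)}\odot\mathbf s^{(t)}$. Each token sequence then satisfies Assumption 1, and a union bound gives the following.

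\begin{corollary}
Let $(\phi,\sigma)$ be normalized, and fix any set of at most $d^D$ token sequences of length $T$. With probability at least $1-2T/d$, the network is bidirectionally self-normalizing with accuracy $\epsilon$ on all of them.
\end{corollary}

The last theorem identifies the error. Let $f,u,v$ be independent $\mathcal N(0,1)$ variables, let $h=\sqrt q f+\sigma u$ and $\gamma=(q/\chi)\E[z\phi'(z)\phi''(z)]$, and define
\begin{equation}\label{eq:nu}
\nu^2=\mathrm{Var}\Big[\Big(\frac{\phi'(h)^2}{\chi}-\iota\Big)v^2+\frac{\gamma}{1-\kappa}\Big(\frac{\phi(h)^2}{q}-\iota f^2\Big)\Big].
\end{equation}
Conditioning on $(f,u)$ gives $\nu^2\ge2\E[(\phi'(z)^2/\chi-\iota)^2]>0$.

\begin{theorem}[\textbf{Fluctuations of the Backward Norm}]\label{thm:clt}
If $d\to\infty$ and $(\log d)^{C}\le T\le d/(\log d)^{2C}$, then
\begin{equation}
\sqrt{\frac dT}\,\log\frac{\|\by^{(1)}\|_2^2}{\chi^T\|\be\|_2^2}\ \longrightarrow\ \mathcal N(0,\nu^2)\qquad\text{in distribution}.
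\end{equation}
\end{theorem}

Hence the accuracy in Theorem~\ref{thm:back} is optimal up to the logarithmic factor throughout this range.

\paragraph{Sketch of the proofs.}
A matrix and its transpose have the same singular values, so we can replace the backward signal by a random tangent vector that moves forward in time. We reveal $\bW$ only on the vectors to which it has been applied. At any time it then consists of a known part of rank $O(T)$ and a fresh part. The known part is too large to be treated as an error. However, it is delocalized, and the feedback through it is a contraction even when the network is chaotic. This is where nonlinearity enters: the contraction needs $(\E[\phi'(z)])^2<\E[\phi'(z)^2]$.

Using the contraction, we couple the network to a copy that has the same known part but is restarted from a random state. After $\mathrm{polylog}(d)$ steps their growth factors agree to within $\mathrm{polylog}(d)/d$. The restarted copy is simply a short run of the network, so we never have to compute the effect of the known part. An expansion for two short runs shows that their mean logarithmic growth given $\bW$, relative to $\chi$, is also $\mathrm{polylog}(d)/d$. Martingale estimates finish the proof.

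\section{Discussion}

With independent layers, the norms form a Markov process. \citet{haninnica} used this independence to prove a log-normal law, governed by depth over width, for gradients of ReLU networks. Theorem~\ref{thm:clt} shows that the same scale governs a network with a single shared matrix.

The mean-field theory of random recurrent networks goes back to \citet{scs}. The growth rate $\chi$ for the present model is due to \citet{molgedey}, and \citet{chen} used such calculations to study trainability. The limit theorems of \citet{moynot} and \citet{yang} fix $T$. \citet{allenzhu} allow the horizon to grow for ReLU networks, with width polynomial in $T$, and bound the signals up to factors polynomial in $T$. Note that convergence of the Lyapunov exponent, over however long a time, would determine the gradient only up to a factor $e^{o(T)}$. At $\chi=1$ this would not decide whether it vanishes or explodes.

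Revealing the matrix one vector at a time is the conditioning technique of \citet{bolthausen} and \citet{bayati}; see \citet{dice} for the orthogonal case. For approximate message passing, it yields general bounds for $o(\log d/\log\log d)$ iterations \citep{rush}. \citet{liwei} reach $d/\mathrm{polylog}(d)$ iterations in certain spiked models, where the error at iteration $t$ is of order $\sqrt{t/d}$. Errors of that size cannot be summed over our horizon. The new step here is the comparison with a restarted copy (Lemma~\ref{lem:forget}).

For linear recurrences with complex Gaussian weights, \citet{seleznova} finds the threshold $\sqrt d$. Our result shows that a saturating odd nonlinearity lengthens the range of the infinite-width prediction to almost $d$. Exact preservation is possible with orthogonal weights and activations that are piecewise isometries \citep{chernodub}. Our results concern ordinary smooth activations, for which unitary weights \citep{arjovsky} alone do not preserve the gradient.

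\section{Conclusion}

We have proved that one random matrix can carry signals in both directions through a nonlinear recurrent network for a time almost proportional to its width, and we have determined the size and distribution of the error. The results concern initialization, and we report no experiments. We have not treated training, activation functions that are not odd, or inputs correlated in time without a positional code. Removing the logarithmic factors and describing $T\ge d$ also remain open.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem[Allen-Zhu et~al.(2019)]{allenzhu} Z.~Allen-Zhu, Y.~Li and Z.~Song. On the convergence rate of training recurrent neural networks. \emph{NeurIPS}, 2019.
\bibitem[Arjovsky et~al.(2016)]{arjovsky} M.~Arjovsky, A.~Shah and Y.~Bengio. Unitary evolution recurrent neural networks. \emph{ICML}, 2016.
\bibitem[Bayati and Montanari(2011)]{bayati} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
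\bibitem[Bengio et~al.(1994)]{bengio} Y.~Bengio, P.~Simard and P.~Frasconi. Learning long-term dependencies with gradient descent is difficult. \emph{IEEE Trans. Neural Networks}, 1994.
\bibitem[Bolthausen(2014)]{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem[Chen et~al.(2018)]{chen} M.~Chen, J.~Pennington and S.~Schoenholz. Dynamical isometry and a mean field theory of RNNs. \emph{ICML}, 2018.
\bibitem[Chernodub and Nowicki(2016)]{chernodub} A.~Chernodub and D.~Nowicki. Norm-preserving orthogonal permutation linear unit activation functions (OPLU). arXiv:1604.02313, 2016.
\bibitem[Hall and Heyde(1980)]{hall} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Hanin and Nica(2020)]{haninnica} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 2020.
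\bibitem[Hochreiter(1991)]{hochreiter} S.~Hochreiter. \emph{Untersuchungen zu dynamischen neuronalen Netzen}. Diploma thesis, TU M\"unchen, 1991.
\bibitem[Li and Wei(2022)]{liwei} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.
\bibitem[Lu et~al.(2020)]{lu} Y.~Lu, S.~Gould and T.~Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169, 2020.
\bibitem[Lu(2021)]{dice} Y.~M.~Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[Molgedey et~al.(1992)]{molgedey} L.~Molgedey, J.~Schuchhardt and H.~G.~Schuster. Suppressing chaos in neural networks by noise. \emph{Phys. Rev. Lett.}, 1992.
\bibitem[Moynot and Samuelides(2002)]{moynot} O.~Moynot and M.~Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields}, 2002.
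\bibitem[Pascanu et~al.(2013)]{pascanu} R.~Pascanu, T.~Mikolov and Y.~Bengio. On the difficulty of training recurrent neural networks. \emph{ICML}, 2013.
\bibitem[Philipp et~al.(2018)]{philipp} G.~Philipp, D.~Song and J.~G.~Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2018.
\bibitem[Rush and Venkataramanan(2018)]{rush} C.~Rush and R.~Venkataramanan. Finite sample analysis of approximate message passing algorithms. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[Seleznova(2026)]{seleznova} M.~Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.
\bibitem[Sompolinsky et~al.(1988)]{scs} H.~Sompolinsky, A.~Crisanti and H.-J.~Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.}, 1988.
\bibitem[Tropp(2011)]{tropp} J.~A.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
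\bibitem[Yang(2020)]{yang} G.~Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Let $Y$ and $X$ have columns $\by^{(t+1)}$ and $\bx^{(t)}$, $t\in\mathcal T$. Then $\|YX^\top\|_F^2=\mathrm{tr}(YX^\top XY^\top)$. The eigenvalues of $X^\top X$ lie between $(1\pm\epsilon)qd$, and $\|Y\|_F^2$ lies between $(1\pm\epsilon)|\mathcal T|\|\be\|_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:act}]
The function is centered and not affine, so $q<\chi$. Take $a=\chi^{-1/2}$ and $\sigma^2=1-q/\chi$. Under the further hypotheses, $0\le x\phi'(x)\le\phi(x)$ for $x\ge0$, and the second inequality is strict for large $x$. Hence $0\le\kappa<q\le\min(1,\chi)\le\min(1,\sqrt\chi)$.
\end{proof}

\paragraph{Notations.}
We drop boldface from $\bW$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_\infty$ and $|\cdot|$ both denote the largest absolute entry. Put
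\[
\ell=\lceil\log d\rceil,\qquad k_0=\ell^2,\qquad k=\ell^4,\qquad K=\ell^5 .
\]
The symbol $\tO(x)$ denotes a quantity whose entries are at most $\ell^{C'}x$ in absolute value, where $C'$ depends only on $\phi$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$, uniformly in all indices. Polynomially many such events hold together w.o.p. If a polynomially bounded variable is $\tO(x)$ w.o.p.\ and $x\ge d^{-10}$, then by Markov's inequality so is any conditional expectation of it.

Let $m=\E[\phi'(z)]=\E[z\phi(z)]$. As $\phi$ is not linear, Cauchy--Schwarz gives $m^2<\chi$ and $m^2<q\le1$. Therefore
\[
\rho_0=\max\big(|m|,\ |m|/\sqrt\chi,\ |\kappa|,\ |\kappa|/\sqrt\chi\big)<1,\qquad \rho=(1+\rho_0)/2<1 .
\]

We use the matrix Freedman inequality \citep[Corollary 1.3]{tropp}. If $Y_i$ are $d_1\times d_2$ martingale differences with $\|Y_i\|\le R$, and both $\sum_i\E_{i-1}Y_iY_i^\top$ and $\sum_i\E_{i-1}Y_i^\top Y_i$ have norm at most $v$, then
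\begin{equation}\label{eq:freedman}
\Prob\Big\{\Big\|\sum_iY_i\Big\|\ge x\Big\}\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\omega$ be a standard Gaussian vector and let $F$ be $L$-Lipschitz on a Borel set $\mathcal G$. Then $F|_{\mathcal G}$ has an $L$-Lipschitz extension $\hat F$, and
\[
\Prob\{\omega\in\mathcal G,\ |F(\omega)-\E\hat F|>Lx\}\le2e^{-x^2/2}.
\]
If $\mathcal G=-\mathcal G$ and $F$ is odd, one can take $\E\hat F=0$.
\end{lemma}

\begin{proof}
Take $\hat F(\omega)=\inf_{\omega'\in\mathcal G}(F(\omega')+L\|\omega-\omega'\|_2)$ and apply Gaussian concentration. In the odd case use the odd part of $\hat F$.
\end{proof}

\subsection{Chains and Windows}

For row vectors $f,u\in\R^2$, define $\Phi(f,u)=(\phi(h)/\sqrt q,\ \phi'(h)v/\sqrt\chi)$, where
\[
(h,v)=\begin{cases}(\sqrt qf_1+\sigma u_1,\ f_2)&\text{in an \emph{ordinary step},}\\
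(\sqrt qf_1+\sigma u_1,\ u_2)&\text{in a \emph{tangent restart},}\\
(u_1,\ u_2)&\text{in a \emph{full restart}.}\end{cases}
\]
Each of these maps is odd in $(f,u)$, and it and its first three derivatives are $O(1+|v|)$. We apply them row by row to $d\times2$ matrices.

A \emph{chain} of length $n$ is a sequence $X_t=\Phi_t(WX_{t-1},U_t)$, where the $U_t\in\R^{d\times2}$ are independent standard Gaussian matrices. The types of the steps are deterministic, and the first $K$ steps are full restarts. When needed, the chain is continued past $n$ by ordinary steps. After a full restart, the first column of $X_t$ is the hidden state of the network divided by $\sqrt q$. We call the second column the \emph{tangent}.

Let $\bar X_t=X_t$ at restarts. At ordinary steps, let $\bar X_t$ be $X_t$ with its tangent divided by the root mean square entry of the previous tangent. Put
\begin{equation}\label{eq:delta}
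\eta=\sqrt{n/d},\qquad \delta=\ell^{C_1}\eta,\qquad\text{and assume}\quad\delta\le\ell^{-C_1}.
\end{equation}
The large constant $C_1$ is fixed in Lemma~\ref{lem:regular}. Until the end of that lemma, the exponents in $\tO$ do not depend on $C_1$, so $\tO(\delta)=o(1)$.

Apply Gram--Schmidt to the columns of $X_1,X_2,\dots$ to get $Q_1,Q_2,\ldots\in\R^{d\times2}$. Degenerate cases are resolved by any fixed rule; they will have negligible probability. Let $P_t=\sum_{p\le t}Q_pQ_p^\top$, and let $\F_t$ be generated by $U_1,\dots,U_t$ and $WQ_1,\dots,WQ_{t-1}$. Then $X_t$ and $Q_t$ are $\F_t$-measurable.

The \emph{window} at time $s\ge1$ consists of $V_0=\bar X_s$ and $V_j=\Phi_j(WV_{j-1},U_j)$ for $1\le j\le K$. Here $\Phi_j,U_j$ abbreviate $\Phi_{s+j},U_{s+j}$. Thus $V_j$ equals $X_{s+j}$ up to the scale of its tangent. Put
\[
P=P_{s-1},\qquad A=WP,\qquad N=I-\iota AA^\top,\qquad G^M_{ij}=V_i^\top MV_j/d\quad(M=I\text{ or }P).
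\]
We view $2K\times2K$ matrices as arrays of $2\times2$ blocks. We write $c_j$ and $Z_j$ for the $j$-th pair of columns of $c$ and $Z$.

\begin{lemma}\label{lem:window}
On an enlarged probability space there is a standard Gaussian $Z\in\R^{d\times2K}$, independent of $\F_s$ and all $U_t$, such that
\begin{equation}\label{eq:window}
V_j=\Phi_j(AV_{j-1}+NZc_j,\ U_j),\qquad (c^\top Bc)_{ij}=G^I_{i-1,j-1}-G^P_{i-1,j-1}.
\end{equation}
Here $B=(1-\iota)I+\iota Z^\top NZ/d=R^\top R$ with $R$ the upper triangular Cholesky factor, and $c=R^{-1}r$ with $r_{ij}=Q_{s+i-1}^\top V_{j-1}/\sqrt d$. The matrix $c$ is upper triangular. Given $\F_s$, the window is a function of $\omega=(Z,U_1,\dots,U_K)$.
\end{lemma}

\begin{proof}
Condition on $\F_t$ and on all the $U$'s. By rotation invariance and induction on $t$, the restriction of $W$ to the kernel of $P_{t-1}$ is still Gaussian, or is a uniform isometry onto the orthogonal complement of the earlier images. Hence $\sqrt d\,W(Q_s,\dots,Q_{s+K-1})$ has the conditional law of $NZR^{-1}$. Now expand $V_{j-1}=PV_{j-1}+\sqrt d\sum_{i\le j}Q_{s+i-1}r_{ij}$ and use $c^\top Bc=r^\top r$.
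\end{proof}

By Bernstein's inequality, w.o.p.
\begin{equation}\label{eq:B}
|B-b_0I|=O(\ell/\sqrt d),\qquad\text{where } b_0=\mathrm{tr}N/d=1+O(\eta^2).
\end{equation}

Next consider the infinite-width map. For a centered Gaussian vector $(f_1,\dots,f_K)$ with $f_j\in\R^2$ and covariance $\Gamma$, and independent standard Gaussian $u_j$, let
\[
\Lambda_{ij}(\Gamma)=\E[\Phi_i(f_i,u_i)^\top\Phi_j(f_j,u_j)].
\]
Call the $(2,2)$ entries of the diagonal blocks \emph{neutral}, and all other entries \emph{stable}. Superscripts $11$, $12$, $22$ select entries of a block.

\begin{lemma}\label{lem:ideal}
We have $\Lambda(I)=I$, and $\Lambda$ has bounded second derivatives near $I$. Its derivative $\mathcal L$ at $I$ multiplies each stable entry by a number of modulus at most $\rho_0$. On neutral entries, $\mathcal L(H)^{22}_{jj}$ equals $H^{22}_{jj}+\gamma H^{11}_{jj}$ at an ordinary step, $\gamma H^{11}_{jj}$ at a tangent restart, and $0$ at a full restart.
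\end{lemma}

\begin{proof}
Smoothness follows by differentiating a Gaussian density in at most four variables. The mean Jacobian $\bar J_j$ of $\Phi_j$ in $f$ is $\mathrm{diag}(m,m/\sqrt\chi)$ at an ordinary step. Since $\Phi_j$ has mean zero, Gaussian integration by parts gives $\mathcal L(H)_{ij}=\bar J_iH_{ij}\bar J_j$ for $i\ne j$. On a diagonal block it gives $\kappa H^{11}$, $\kappa H^{12}/\sqrt\chi$ and $H^{22}+\gamma H^{11}$. At a restart, the coefficients that belong to ignored coordinates of $f$ are replaced by zero.
\end{proof}

\subsection{Frozen Coefficients and Delocalization}

Call time $t$ \emph{regular} if the following $\F_t$-measurable conditions hold:
\begin{itemize}\itemsep0pt
\item[(R1)] $\|Q_t\|_\infty\le\ell^2/\sqrt d$, \ $\|WQ_{t-1}\|_\infty\le\ell^2/\sqrt d$, \ and $\|WP_{t-1}\|\le1+\delta$;
\item[(R2)] $\|\bar X_t-\sqrt d\,Q_t\|_\infty\le\delta$;
\item[(R3)] $\|WP_p\bar X_t\|_\infty\le\delta$ for all $p<t$.
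\end{itemize}
Suppose all times before $s+j$ are regular. By (R2), $V_i=\bar X_{s+i}\,\mathrm{diag}(1,1+O(K\delta))$ for $i\le j$. By (R2) and \eqref{eq:B}, w.o.p.\ the first $j$ block columns of $c-I$ have norm at most $\ell^9\delta$. By (R3), $\|AV_i\|_\infty\le2\delta$ for $i<j$.

We now treat $c$ as a free parameter in $\mathcal C=\{c:\|c-I\|\le\ell^{10}\delta\}$. For each $j$, start from $\xi_{\max(j-k_0,0)}=0$, iterate
\begin{equation}\label{eq:frozen}
\xi_i=\Phi_i(A\xi_{i-1}+NZc_i,\ U_i),
\end{equation}
and set $V_j(c)=\xi_j$. Put $G^M_{ij}(c)=V_i(c)^\top MV_j(c)/d$. This depends only on the columns $c_{i'}$ with $\min(i,j)-k_0<i'\le\max(i,j)$.

\begin{lemma}\label{lem:frozen}
Suppose all times up to $s$ are regular. Condition on $\F_s$ and fix a unit vector $w$. If $C_1$ is large, then (a)--(c) hold w.o.p., simultaneously for all $c\in\mathcal C$ and all indices.
\begin{itemize}\itemsep0pt
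\item[(a)] $w^\top V_j(c)=\tO(1)$.
\item[(b)] $G^M_{ij}(c)-\E G^M_{ij}(c)$ and its first derivatives in $c$ are $\tO(d^{-1/2})$.
\item[(c)] Let $j\ge k_0$, and let $V'_{j-k_0},\dots,V'_j$ satisfy \eqref{eq:frozen} with $\|V'_{j-k_0}\|_F\le d$ and $\|AV'_i\|_\infty\le3\delta$ for $i<j$. Then $\|V'_j-V_j(c)\|_F\le d^{-10}$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(d)] The functions $\E G^I_{ij}(c)-\Lambda_{ij}(c^\top c)$ and $\E G^P_{ij}(c)$ are $\tO(\eta)$. If $c,\tilde c$ are within $2\ell^9\delta$ of $I$, the values of each function at $c$ and $\tilde c$ differ by
\[
\tO(\eta)\max_{i',j'>\min(i,j)-k_0}|(c^\top c-\tilde c^\top\tilde c)_{i'j'}| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By raising the exponents in $\tO$, we arrange that each event in Steps 1--3 fails with probability at most $\exp(-\ell^{20})$.

\emph{Step 1: contraction.} By (R1), the rows of $P$ and of $A$ have Euclidean norm $\tO(\eta)$. Let $J_a$ be the Jacobian of $\Phi_i$ in $f$ at row $a$ of $(Z_i,U_i)$, and let $\zeta_a$ be a fixed entry of $J_a-\bar J_i$. Then $P\,\mathrm{diag}(\zeta)A$ is a sum of $d$ independent centered matrices of norm $\tO(\eta^2)|\zeta_a|$, and both variance sums are $\tO(\eta^2)$. After symmetric truncation of the Gaussian factor $v$, \eqref{eq:freedman} bounds its norm by $\tO(\eta)$.

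Let $\mathcal G$ be the set of $\omega$ on which these bounds hold, $\|\omega\|_\infty=\tO(1)$, and $\|(I-N)Z\|_\infty=\tO(\eta)$. It is symmetric because $J_a$ is even. On $\mathcal G$ we have $NZc_i=Z_i+\tO(\delta)$. If a linear map $\mathcal J$ acts on each row $a$ by a matrix $J_a+\tO(\delta)$, then for every $p\in\R^{d\times2}$,
\begin{equation}\label{eq:contract}
\|P\mathcal J(Ap)\|_F\le(\rho_0+\tO(\delta))\|p\|_F\le\rho\|p\|_F .
\end{equation}
This applies to the derivative of $\Phi_i(\cdot,U_i)$ at any argument $Z_i+\tO(\delta)$, and to its difference between two such arguments.

\emph{Step 2: one value of $c$.} Fix $c$ and $j$, and let a dot denote the derivative in one entry of $c$. With $F_i=A\xi_{i-1}+NZc_i$,
\[
\dot\xi_i=\partial_f\Phi_i(F_i,U_i)[A\dot\xi_{i-1}+NZ\dot c_i].
\]
Let $\mathcal G_i\subseteq\mathcal G$ be the set where $\|A\xi_{i'}\|_\infty\le\delta$ and $\|A\dot\xi_{i'}\|_\infty\le\delta$ for all $i'<i$. The functions $\xi_i,\dot\xi_i$ are odd in $\omega$, so $\mathcal G_i$ is symmetric.

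Take $\omega,\omega'\in\mathcal G_i$, and mark quantities at $\omega'$ by primes. In \eqref{eq:frozen}, first replace $A\xi_{i-1}$ by $A\xi'_{i-1}$, and then replace $(Z,U)$ by $(Z',U')$. Since $A=AP$, \eqref{eq:contract} gives
\[
\|P(\xi_i-\xi_i')\|_F\le\rho\|P(\xi_{i-1}-\xi'_{i-1})\|_F+\tO(1)\|\omega-\omega'\|_2 .
\]
Thus $P\xi_i$, and hence $F_i$ and $\xi_i$, are $\tO(1)$-Lipschitz on $\mathcal G_i$. The same inequality holds for $\dot\xi_i$. Indeed, the one additional term is the change in $\partial_f\Phi_i$ applied to $A\dot\xi'_{i-1}+NZ'\dot c_i$. That matrix has entries $\tO(1)$, so the term has Frobenius norm $\tO(1)\|\omega-\omega'\|_2$.

Lemma~\ref{lem:conc} now gives $w^\top\xi_i=\tO(\|w\|_2)$ and $w^\top\dot\xi_i=\tO(\|w\|_2)$ on $\mathcal G_i$, outside a negligible set, for any fixed $w$. Taking for $w$ the rows of $A$ and $P$,
\begin{equation}\label{eq:small}
A\xi_i,\quad A\dot\xi_i,\quad P\xi_i,\quad P\dot\xi_i\quad\text{are all }\tO(\eta).
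\end{equation}
For large $C_1$ this is less than $\delta$, so $\mathcal G_i\setminus\mathcal G_{i+1}$ is negligible. The constants do not depend on $i$, and induction proves \eqref{eq:small} at every step.

\emph{Step 3: averages.} On the resulting set, $V_j(c)$ and its derivative have Frobenius norm $\tO(\sqrt d)$. So $G^M_{ij}(c)$ and its derivative are $\tO(d^{-1/2})$-Lipschitz there. Everywhere, the $\xi_i$ and their first two derivatives in $c$ obey the crude bound
\begin{equation}\label{eq:crude}
e^{O(\ell^4)}(1+\|\omega\|_2)^{O(\ell^2)},
\end{equation}
because $\|A\|\le2$ and there are at most $\ell^2$ steps. The exceptional set therefore contributes less than $d^{-10}$ to expectations, and Lemma~\ref{lem:conc} gives (b) for this $c$.

By \eqref{eq:small}, $V_j(c)-\Phi_j(Zc_j,U_j)$, $PV_j(c)$ and their derivatives are $\tO(\eta)$. So the two functions in (d) and their derivatives are $\tO(\eta)$. The rows of $Zc$ are independent with law $\mathcal N(0,c^\top c)$. Hence these functions depend only on the submatrix of $c^\top c$ named in (d). Replace $c$ by the symmetric square root of this submatrix, completed by the identity, and do the same for $\tilde c$. Both results lie in the convex set $\mathcal C$, and the square root is Lipschitz near $I$. This proves (d).

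\emph{Step 4: all $c$.} Take a net of $\mathcal C$ with mesh $\exp(-\ell^5)$ and $\exp(O(\ell^{15}))$ points. A union bound and \eqref{eq:crude} extend (a), (b) and \eqref{eq:small} to all of $\mathcal C$. For (c), apply \eqref{eq:contract} to $V'_i-\xi_i$ at each step. This gives $\|V_j'-V_j(c)\|_F=\tO(\rho^{k_0-1}d)$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $C_1$ is large enough, then w.o.p.\ all times $t\le n$ are regular. Moreover, for $t>k_0$ and any $\F_{t-k_0}$-measurable unit vector $w$, w.o.p.
\begin{equation}\label{eq:iso}
w^\top\bar X_t=\tO(1).
\end{equation}
\end{lemma}

\begin{proof}
The last two conditions of (R1) hold w.o.p.\ at all times. Indeed, the vectors $WQ_t$ are independent Gaussian, or successively uniform in subspaces of dimension at least $d/2$, so the standard bounds on coordinates and on the norm of a Gaussian matrix apply.

Put $\alpha=\eta+\delta^2$. We show that, on the event that all times before $t$ are regular, w.o.p.
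\begin{equation}\label{eq:goal}
\|\bar X_t\|_\infty=O(\ell),\qquad \bar X_t^\top\bar X_t/d=I+\tO(\alpha),\qquad P_p\bar X_t,\ WP_p\bar X_t=\tO(\alpha)\quad(p<t).
\end{equation}
These bounds give $\bar X_t=\sqrt d\,Q_t+\tO(\alpha)$. By \eqref{eq:delta}, $\alpha\le2\ell^{-C_1}\delta$. So for large $C_1$ they imply that $t$ is regular, and a union bound over $t$ completes the proof.

At a full restart, $X_t$ has independent centered sub-gaussian rows with identity covariance and is independent of $W$ and the past. Then \eqref{eq:iso} and \eqref{eq:goal} follow from (R1) and Bernstein's inequality. At any other step we have $t>K$.

\emph{Old directions.} Apply Lemma~\ref{lem:frozen}(a) and (c) to the window at $t-k_0$, with the actual coefficients $c$. Here and below, the columns of $c$ that belong to times after $t$ are replaced by those of $I$. This gives \eqref{eq:iso}. For $p<t-k_0$, the rows of $P_p$ and $WP_p$ are $\F_{t-k_0}$-measurable and have norm $\tO(\eta)$. So the last part of \eqref{eq:goal} holds for these $p$.

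\emph{Recent overlaps.} Use the window at $s=t-3k_0$, and let $\Gamma=c^\top c=I+\tO(\delta)$. We have
\begin{equation}\label{eq:field}
WV_{j-1}=Z_j+\tO(\delta)\qquad(j\le3k_0),
\end{equation}
which gives the first part of \eqref{eq:goal}. Let $k_0\le i,j\le3k_0$. Lemmas~\ref{lem:ideal} and \ref{lem:frozen} give the first of the equations
\[
(G^I-I)_{ij}=\mathcal L(\Gamma-I)_{ij}+\tO(\alpha),\qquad \Gamma_{ij}=G^I_{i-1,j-1}+\tO(\alpha).
\]
The second follows from \eqref{eq:window} and \eqref{eq:B}, because $G^P_{i-1,j-1}=O(\delta^2)$ by (R2). Iterate along diagonals. As $\rho_0^{k_0-1}\le d^{-10}$, all stable entries of $G^I-I$ with $i,j\ge2k_0-1$ are $\tO(\alpha)$. The neutral entry at $j=3k_0$ is then within $\tO(\alpha)$ of its predecessor, or of $1$ at a tangent restart. This proves the second part of \eqref{eq:goal}. It also shows that $\bar X_p^\top\bar X_t/d=\tO(\alpha)$ for $t-k_0\le p<t$.

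\emph{Recent directions.} Let $\mu=\|P_{t-1}\bar X_t\|_F/\sqrt d$. The columns of $\bar X_p-\sqrt d\,Q_p$ lie in the range of $P_{t-1}$. So by (R2),
\[
Q_p^\top\bar X_t/\sqrt d=\tO(\alpha+\delta\mu)\qquad(t-k_0\le p<t).
\]
Adding the old directions gives $\mu=\tO(\alpha+\delta\mu)$, hence $\mu=\tO(\alpha)$. By (R1), each of the $k_0$ terms $Q_pQ_p^\top\bar X_t$ and $WQ_pQ_p^\top\bar X_t$ is then $\tO(\alpha)$. This proves the rest of \eqref{eq:goal}.
\end{proof}

From now on $C_1$ is fixed, and $\delta=\tO(\eta)$.

\subsection{Short Runs and Restarts}

A \emph{run} is a full restart followed by $K-1$ ordinary steps. Fix $k\le i_1<i_2\le K$. For a run or a window, let
\[
S=\log\frac{\|\text{tangent at step }i_2\|_2^2}{\|\text{tangent at step }i_1\|_2^2}.
\]
Lemma~\ref{lem:regular} with $n=2K$ shows that for a run $S=\tO(d^{-1/2})$ w.o.p. We always truncate $S$ at twice this bound. For a run, define $\beta_1(W)=\E[S\mid W]$ and $\beta_2(W)=\E[S^2\mid W]$.

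\begin{lemma}\label{lem:runs}
$\E[\beta_1(W)^2]=\tO(d^{-2})$ and $\E\big|d\,\beta_2(W)-\nu^2(i_2-i_1)\big|=O(\sqrt{i_2-i_1})$.
\end{lemma}

\begin{proof}
Consider the chain made of $K$ full restarts and two runs, with statistics $S$ and $S'$. These are independent given $W$. Hence $\E\beta_1^2=\E[SS']$ and $\mathrm{Var}\,\beta_2=\mathrm{Cov}(S^2,S'^2)$.

Apply Lemma~\ref{lem:window} at $s=1$ with a window that covers the whole chain; its proof does not depend on the length. Then $P=A=0$ and $N=I$. By Lemma~\ref{lem:regular}, $\theta=c-I=\tO(d^{-1/2})$ w.o.p. The upper triangle of the second equation in \eqref{eq:window} has the form
\[
\bar\Psi(\theta):=\frac1d\sum_{a=1}^d\Psi(\theta;\omega_a)=0 ,
\]
where the $\omega_a$ are the independent rows of $(Z,U_0,U_1,\dots)$. Here $\E\Psi(0;\omega_a)=0$. Near $\theta=0$, the function $\Psi$ and its first three derivatives in $\theta$ are bounded by a fixed power of $\ell(1+\|\omega_a\|_2)$.

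The mean derivative $\mathcal H=\E\,\partial\bar\Psi(0)$ sends $\theta$ to the upper triangle of $(H_{ij}-\mathcal L(H)_{i-1,j-1})$, where $H=\theta+\theta^\top$ and terms with index $0$ vanish. By Lemma~\ref{lem:ideal} it can be inverted along diagonals, and $\mathcal H^{-1}=\tO(1)$. Centered averages of $\Psi$ and its derivatives at $0$ are $\tO(d^{-1/2})$ w.o.p., by truncation and Hoeffding's inequality. Taylor's formula gives $\theta=\theta_1+\tO(d^{-1})$ with $\theta_1=-\mathcal H^{-1}\bar\Psi(0)$, and then
\[
\theta=\theta_1-\mathcal H^{-1}\Big((\partial\bar\Psi(0)-\mathcal H)\theta_1+\tfrac12\big(\E\,\partial^2\bar\Psi(0)\big)[\theta_1,\theta_1]\Big)+\tO(d^{-3/2}).
\]
The squared tangent norms divided by $d$ are row averages of the same kind. Expanding them and the logarithm gives, w.o.p.,
\[
S=L+L_2+\tO(d^{-3/2}),\qquad S'=L'+L_2'+\tO(d^{-3/2}).
\]
Here $L,L'$ are centered row averages, and $L_2,L_2'$ are sums of $\tO(1)$ products of two centered row averages. All the averaged variables have fixed moments $\tO(1)$.

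We identify $L$. Write $G_j=G^I_{jj}$ and $a_j=(c^\top c)^{11}_{jj}-1$. Let $\langle\cdot\rangle_j$ be the average over rows, where $(f,v)$ is the row of $Z_j$, $u$ is the first entry of the row of $U_j$, and $h=\sqrt qf+\sigma u$. At an ordinary step, the linear parts satisfy
\begin{align*}
a_j&=G^{11}_{j-1}-1-\iota\langle f^2-1\rangle_j,\\
G^{11}_j-1&=\kappa a_j+\langle\phi(h)^2/q-1\rangle_j,\\
G^{22}_j-G^{22}_{j-1}&=\gamma a_j+\langle\phi'(h)^2v^2/\chi-1-\iota(v^2-1)\rangle_j .
\end{align*}
At the restart, $G_j$ depends only on $U_j$. So $L$ and $L'$ use disjoint sets of Gaussian variables and are independent. A product of three or four centered row averages has mean $\tO(d^{-2})$. Therefore
\[
\E[SS']=\tO(d^{-2}),\qquad \mathrm{Cov}(S^2,S'^2)=\tO(d^{-5/2}),\qquad \E S^2=\E L^2+\tO(d^{-3/2}).
\]
Finally, sum the three equations over $i_1<j\le i_2$ and eliminate $\sum a_j$. This expresses $L$ as a sum of $i_2-i_1$ independent averages of the centered variable in \eqref{eq:nu}, plus the linear part of $\gamma(G^{11}_{i_1}-G^{11}_{i_2})/(1-\kappa)$. The latter has variance $O(1/d)$ since $|\kappa|<1$. Hence $d\,\E L^2=\nu^2(i_2-i_1)+O(\sqrt{i_2-i_1})$.
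\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:forget}
Consider a window at $s\le n-K$ whose $K$ steps are ordinary. Then w.o.p.\ the truncation of $S$ is inactive, and
\[
\E[S\mid\F_s]=\E[\beta_1(W)\mid\F_s]+\tO(d^{-1}),\qquad
\E[S^2\mid\F_s]=\E[\beta_2(W)\mid\F_s]+\tO(d^{-3/2}).
\]
\end{lemma}

\begin{proof}
Consider a second chain that agrees with the first up to time $s$, has a full restart at $s+1$, and then has ordinary steps. Mark its quantities by tildes. Given $W$, its window is a run independent of the past. So $\E[\tilde S^i\mid\F_s]=\E[\beta_i(W)\mid\F_s]$ for $i=1,2$.

Given $\F_s$, generate both windows from the same $\omega$ by Lemma~\ref{lem:window}. This preserves the law of each chain, although they now use different completions of $W$. It suffices to prove that $S-\tilde S=\tO(d^{-1})$ w.o.p.\ before truncation. We work on the event that both chains are regular and that \eqref{eq:B}, the instances of \eqref{eq:iso} used below, and Lemma~\ref{lem:frozen} for the first chain hold.

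Multiply the tangents of $\tilde V_1,\dots,\tilde V_K$ by a common factor $1+O(K\delta)$ so that
\begin{equation}\label{eq:terminal}
(\tilde G^I_{KK})^{22}=(G^I_{KK})^{22}.
\end{equation}
Multiply the second columns of $\tilde c_2,\dots,\tilde c_K$ by the same factor. This preserves $\tilde S$, the recursion in \eqref{eq:window} for $j\ge2$, and the second equation in \eqref{eq:window}. The factor may depend on $\omega$, because Lemma~\ref{lem:frozen} is uniform in $c$.

Write $\Delta$ for the difference between the two windows, and $\Gamma=c^\top c$. Define
\[
g_p=\max_{i,j\ge p}\big(|\Delta G^I_{ij}|+|\Delta G^P_{ij}|\big),\qquad e_p=\max_{j\ge p}|\Delta c_j| .
\]
We claim that for $1\le p\le K-2k_0$,
\begin{align}
g_{p+2k_0}&=\tO\big(\delta g_p+d^{-1/2}e_p+d^{-5}\big),\label{eq:g}\\
e_{p+2k_0}&=\tO\big(g_p+\delta e_p+d^{-1/2}\big).\label{eq:e}
\end{align}

\emph{Proof of \eqref{eq:g}.} Let $\mathcal E=\delta g_p+d^{-1/2}e_p+d^{-5}$. The matrix $B$ is common to the two windows. So by \eqref{eq:window} and \eqref{eq:B},
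\begin{equation}\label{eq:dGamma}
b_0\,\Delta\Gamma_{ij}=\Delta G^I_{i-1,j-1}-\Delta G^P_{i-1,j-1}+\tO(d^{-1/2}e_p)\qquad(i,j>p).
\end{equation}
Let $i,j\ge p+k_0$. The frozen recursions for these indices use only steps after the restart. By Lemma~\ref{lem:frozen}(c),
\[
\Delta G^M_{ij}=G^M_{ij}(c)-G^M_{ij}(\tilde c)+O(d^{-5}).
\]
Split the function $G^M_{ij}(\cdot)$ into its mean and its fluctuation. By part (b), the fluctuation changes by $\tO(d^{-1/2}e_p)$. Part (d), Lemma~\ref{lem:ideal} and \eqref{eq:dGamma} control the change in the mean. Together they give
\[
\Delta G^P_{ij}=\tO(\mathcal E),\qquad \Delta G^I_{ij}=\mathcal L(\Delta\Gamma)_{ij}+\tO(\mathcal E).
\]
For $i,j>p+k_0$, \eqref{eq:dGamma} now becomes $\Delta\Gamma_{ij}=\Delta G^I_{i-1,j-1}+\tO(\mathcal E)$. Iterating $k_0$ times along diagonals shows that the stable entries of $\Delta G^I_{ij}$ are $\tO(\mathcal E)$ for $i,j\ge p+2k_0$. In the same range, consecutive neutral entries then differ by $\tO(\mathcal E)$. The last one is zero by \eqref{eq:terminal}, so they are all $\tO(\mathcal E)$.

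\emph{Proof of \eqref{eq:e}.} Let $j\ge p+2k_0$. If $i\le j-k_0$, then \eqref{eq:iso}, applied to the columns of $Q_{s+i-1}$, gives $r_{ij}=\tO(d^{-1/2})$. By \eqref{eq:B}, $c_{ij}=\tO(d^{-1/2})$. The same holds for $\tilde c_{ij}$.

If $j-k_0<i\le j$, use $\theta+\theta^\top=\Gamma-I-\theta^\top\theta$, where $\theta=c-I=\tO(\delta)$ is upper triangular. It gives
\[
|\Delta c_{ij}|\le|\Delta\Gamma_{ij}|+\tO(\delta)(|\Delta c_i|+|\Delta c_j|).
\]
Since $i>p$, \eqref{eq:dGamma} completes the proof of \eqref{eq:e}.

\emph{Conclusion.} Let $\lambda=\tO(1)$ bound the implicit factors in \eqref{eq:g} and \eqref{eq:e}, and put $x_p=g_p+4\lambda d^{-1/2}e_p$. These factors come from Lemma~\ref{lem:frozen} and \eqref{eq:iso}, so they do not depend on $C_1$. We may therefore assume that $C_1$ was chosen with $\lambda\delta=o(1)$. Then
\[
x_{p+2k_0}\le\tfrac12x_p+\tO(d^{-1}).
\]
As $x_1=O(1)$, after $2\ell$ iterations we obtain $g_k=\tO(d^{-1})$. Both $S$ and $\tilde S$ are logarithms of ratios of neutral entries that are close to one and have indices at least $k$. Hence $S-\tilde S=\tO(d^{-1})$.
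\end{proof}

\subsection{Proofs of the Theorems}

All chains below have length $\tO(T)$. So \eqref{eq:delta} holds when $C$ is large and $\epsilon\le1$, and $\delta=\tO(\sqrt{T/d})$. We index times so that the network itself starts with a full restart at time $1$.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
By \eqref{eq:field}, w.o.p.\ each $\bh^{(t)}$ is entrywise within $\tO(\delta)$ of a standard Gaussian vector. Gaussian concentration gives the statement about $\psi$.

Let $x_t=\bx^{(t)}/\sqrt q$ and $\Xi_t=(x_1,\dots,x_t)/\sqrt d$. By (R2), all entries of $\Xi_T^\top\Xi_T-I$ are $O(\delta)$. So the band $|t-t'|<k_0$ has operator norm $\tO(\delta)$. Column $t$ of the part above this band is $\Xi_{t-k_0}^\top x_t/\sqrt d$, padded with zeros. Let $\zeta_t$ be this column, replaced by zero unless
\[
\|\Xi_{t-k_0}\|\le2,\qquad \big\|\E[x_tx_t^\top\mid\F_{t-k_0}]\big\|\le\ell^{C'},\qquad \|\Xi_{t-k_0}^\top x_t\|_2\le\ell^{C'}\sqrt T .
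\]
For large $C'$, the last two conditions hold w.o.p. To see this, apply \eqref{eq:iso} to the top eigenvector of the conditional second moment and to the normalized columns of $\Xi_{t-k_0}$.

Now $\|\E[\zeta_t\zeta_t^\top\mid\F_{t-k_0}]\|=\tO(1/d)$ and $\|\zeta_t\|_2=\tO(\sqrt{T/d})$. The conditional means of the $\zeta_t$ form a matrix of Frobenius norm $\tO(\sqrt{T/d})$. For the centered columns, split $t$ into residue classes modulo $k_0$. In each class they are martingale differences with both variance sums $\tO(T/d)$. By \eqref{eq:freedman}, w.o.p.\ the matrix $(\zeta_t)_t$ has norm $\tO(\sqrt{T/d})$, and so do its submatrices. Induction on $t$ now gives $\|\Xi_t^\top\Xi_t-I\|=\tO(\sqrt{T/d})\le1$, and shows that the first condition never fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
The ratio does not depend on the multiplier in Assumption 5, so let $\be=\mathbf g$. Then $\|\be\|_2^2/d=1+\tO(d^{-1/2})$ w.o.p. Fix $t_0\le T$ and put $J=\bD^{(T)}W\cdots W\bD^{(t_0)}$, so that $\by^{(t_0)}=J^\top\mathbf g$. Given $W$ and the inputs, $\|J^\top\mathbf g\|_2$ has the same law as $\|J\mathbf v\|_2$ for an independent standard Gaussian $\mathbf v$, because $J$ and $J^\top$ have the same singular values.

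Form a chain from $K$ full restarts, then $T$ auxiliary runs, and then the network, with a tangent restart at $t_0$ if $t_0>1$. Its tangent at time $T$ is $\chi^{-(T-t_0+1)/2}J\mathbf v$.

Take $(i_1,i_2)=(k,2k)$, and let $\hat\beta$ be the average of $S$ over the auxiliary runs. By Hoeffding's inequality given $W$, w.o.p.\ $\hat\beta=\beta_1(W)+\tO((Td)^{-1/2})$. Since $\hat\beta$ is $\F_s$-measurable for all network times $s$, w.o.p.
\begin{equation}\label{eq:learn}
\E[\beta_1(W)\mid\F_s]=\beta_1(W)+\tO((Td)^{-1/2}).
\end{equation}

Let $S_b$ be the statistic of the window at $s_b=t_0+bk$, for those $b\ge0$ with $s_b+2k\le T$. The intervals $(s_b+k,s_b+2k]$ cover all but at most $2k$ of the steps after $t_0$. By (R2), the initial tangent and each uncovered step contribute $O(\delta)$ to the logarithm below. So w.o.p.
\[
\log\frac{\|J\mathbf v\|_2^2}{\chi^{T-t_0+1}d}=\sum_bS_b+\tO(\sqrt{T/d}).
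\]
The variables $S_b-\E[S_b\mid\F_{s_b}]$ are bounded by $\tO(d^{-1/2})$. They are martingale differences along even $b$ and along odd $b$. By Azuma's inequality their sum is $\tO(\sqrt{T/d})$ w.o.p. Lemma~\ref{lem:forget} and \eqref{eq:learn} control the conditional means. Returning to $\by^{(t_0)}$, we find that w.o.p.
\[
\Big|\log\frac{\|\by^{(t_0)}\|_2^2}{\chi^{T-t_0+1}\|\be\|_2^2}\Big|\le T|\beta_1(W)|+\tO(\sqrt{T/d}).
\]
By a union bound this holds for all $t_0$ together. Let $\mathcal W=\{W:T|\beta_1(W)|\le\epsilon/4\}$. Lemma~\ref{lem:runs} and Chebyshev's inequality give
\[
\Prob\{W\notin\mathcal W\}=\tO\big(T^2/(d^2\epsilon^2)\big)\le T/d
\]
for large $C$. On $\mathcal W$ the logarithm is at most $\epsilon/2$ in modulus, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
As above, it suffices to consider the tangent, now with $t_0=1$ and no auxiliary runs. The initial tangent and any single step contribute $\tO(d^{-1/2})$ to the logarithm w.o.p. For the first $K$ steps this is Lemma~\ref{lem:regular} with $n=2K$. For later steps it is Lemma~\ref{lem:forget} with $i_2=i_1+1$. Since $T\ge(\log d)^C$, we can discard $O(K)$ steps at either end.

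Let $s_b=1+bK$. Divide the remaining steps into long intervals $(s_b+k,s_{b+1}]$ and short intervals $(s_b,s_b+k]$. Treat the former with the window at $s_b$, and the latter with the window at $s_b-k$. In each of the two families, the statistics centered at their conditional means are martingale differences bounded by $\tO(d^{-1/2})=o(\sqrt{T/d})$.

By Lemmas~\ref{lem:runs} and \ref{lem:forget}, the sum of the conditional means has $L^1$ norm $\tO(T/d)=o(\sqrt{T/d})$. By the same lemmas, the sum of the conditional variances, multiplied by $d/T$, converges in $L^1$ to $\nu^2$ for the long intervals and to $0$ for the short ones, because $k/K\to0$. A martingale array whose increments tend uniformly to zero and whose conditional variance tends in probability to a constant is asymptotically normal with that variance \citep[Corollary 3.1]{hall}. This completes the proof.
\end{proof}

\end{document}
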